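# A Short Convergence Proof for the Inexact Newton Method of Network Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jadbabaie, Ozdaglar and Zargham analyzed a primal-dual Newton method whose direction and backtracking stepsize are computed with small bounded errors, assuming that the Jacobian of the residual is Lipschitz and has a uniformly bounded inverse. Their main result states that the residual norm first falls by a fixed amount per iteration and then converges superlinearly to an error neighborhood. We give a short, self-contained proof under the same assumptions. The local phase reduces to one use of the convexity of the square, which also improves the bound. The damped phase reduces to the concavity of one quadratic. The published damped-phase bound needs a correction: for a backtracking factor $\beta$, it is valid exactly when the sufficient-decrease parameter $\sigma$ is at least an explicit threshold between $\beta/16$ and $\beta/13$. We prove it with the published constants throughout that range. Below the threshold we give counterexamples and a corrected bound.**

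## I. INTRODUCTION

Newton-type methods are an attractive alternative to dual subgradient methods for minimum cost network flow, because they need far fewer iterations. Their direction and stepsize, however, depend on the whole network. Jadbabaie, Ozdaglar and Zargham [1] showed how to compute both by local averaging. Averaging must be stopped after finitely many rounds, so the method that is actually run is inexact.

The main result of [1], given there as Propositions 2 and 3, describes the convergence of this method in terms of the residual $r$ of the optimality conditions. It assumes that the Jacobian $Dr$ is $L$-Lipschitz and that $\|Dr^{-1}\|\le M$. Let $B$ and $\gamma$ be the error levels of the direction and of the estimated residual norm, and let $\sigma\in(0,1/2)$ and $\beta\in(0,1)$ be the backtracking parameters. All of these are defined in Sections II and III. The result makes two assertions about the iterates $y_k$.

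*Damped phase.* If $B+2\gamma\le \beta/(16M^2L)$ and $\|r(y_k)\|>1/(2M^2L)$, then

$$
\|r(y_{k+1})\|\le \|r(y_k)\|-\frac{\beta}{16M^2L}. \tag{1}
$$

*Local phase.* If $\|r(y_k)\|\le 1/(2M^2L)$, then a full step is taken. If also $B+M^2LB^2\le\delta/(4M^2L)$ for some $\delta\in(0,1/2)$, then for all $j\ge1$,

$$
\|r(y_{k+j})\|\le \frac{1}{2^{2^j}M^2L}+B+\frac{\delta}{M^2L}\,\frac{2^{2^j-1}-1}{2^{2^j}}, \tag{2}
$$

and hence $\limsup_j\|r(y_j)\|\le B+\delta/(2M^2L)$.

The first assertion is false for small $\sigma$. The argument in [1] yields a decrease of $\sigma\beta/(4M^2L)-B-2\gamma$, and passing from there to (1) treats $\sigma$ as if it were at least $1/2$. We define a threshold $\sigma^*\in(\beta/16,\beta/13)$, prove (1) for every $\sigma\ge\sigma^*$, and give a counterexample for every $\sigma<\sigma^*$. Thus we prove (1) for every pair $(\sigma,\beta)$ for which it is true. For the remaining pairs we prove a bound that depends on $\sigma$. We prove the second assertion for all $\sigma$ and $\beta$, under a weaker hypothesis and without the term $B$ in (2).

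Two observations make the proof short.

- The stepsize $\alpha$ matters only through the product $s=\alpha M^2L\|r(y_k)\|$. Every trial step with $s\le1/2$ is accepted, and this one fact serves both phases. In the damped phase, a short step makes progress by Taylor's formula, and a long step makes progress because it passed the test. We do not need the auxiliary stepsize that [1] builds from the noisy norm, its two-sided estimate, or a comparison of $\gamma$ with the residual.
- The local bound can be taken to be a weighted average of the error-free bound and the threshold between the phases. The induction step is then one line, and the iterates stay in the local phase automatically. In [1] this step expands the square of the three-term bound (2), leaves the resulting algebra to the reader, and needs a separate check that full steps continue.

The only other proof of (1) and (2) that we know is in Zargham, Ribeiro, Ozdaglar and Jadbabaie [2, Props. 2–4]. It repeats the argument of [1] for a dual method, including the step discussed above. The two-phase plan and the underlying Taylor estimate are classical. For exact directions, see Boyd and Vandenberghe [3, Sec. 10.3.3] and Polyak and Tremba [4], who also work with a scalar recursion for the residual norm. Comparison with a scalar sequence goes back to Kantorovich. We pass between true and estimated norms as in [1]; Berahas, Byrd and Nocedal [5] treat a noisy Armijo rule similarly. No result of these works is assumed below.

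Section II sets up the problem and the method. Section III contains the whole convergence proof. Section IV shows that the threshold $\sigma^*$ cannot be lowered, and Section V concludes.

**Basic Notation:** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $A'$ for the transpose of $A$, and $Dr(y)$ for the Jacobian of $r$ at $y$.

## II. NETWORK OPTIMIZATION PROBLEM AND NEWTON ITERATION

We study the problem

$$
\text{minimize } f(x)\qquad\text{subject to } Ax=b, \tag{3}
$$

where $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable, and $A\in\mathbb R^{m\times n}$. In minimum cost network flow, $x$ lists the edge flows, $f$ is the sum of the edge costs, and $Ax=b$ expresses flow conservation, with redundant equations removed.

For a primal-dual pair $y=(x,\nu)$, the optimality conditions read $r(y)=0$, where

$$
r(x,\nu)=\big(\nabla f(x)+A'\nu,\; Ax-b\big).
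$$

The inexact Newton method generates

$$
y_{k+1}=y_k+\alpha_kd_k,\qquad Dr(y_k)\,d_k=-r(y_k)+\epsilon_k. \tag{4}
$$

The error vectors are arbitrary, subject to $\|\epsilon_k\|\le\epsilon$ for a fixed $\epsilon\ge0$. We use the regularity assumption of [1].

**Assumption 1:** There are constants $L,M>0$ such that, for all $y,\bar y\in\mathbb R^n\times\mathbb R^m$:

(a) $\|Dr(y)-Dr(\bar y)\|\le L\|y-\bar y\|$;

(b) $Dr(y)$ is invertible and $\|Dr(y)^{-1}\|\le M$.

The error level of the direction is $B=\epsilon+M^2L\epsilon^2$.

## III. ANALYSIS OF THE INEXACT NEWTON METHOD

We first fix the units. Multiply $r$, its norm estimates and all errors by $K=M^2L$. This replaces $(M,L,B)$ by $(M/K,KL,KB)$. It changes neither the directions in (4) nor the outcome of the test (7) below. *In all proofs we may therefore take $M^2L=1$*, so that $B=\epsilon+\epsilon^2$. We write $u_k=\|r(y_k)\|$.

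### A. Basic Relation

The progress of a step is measured by the function

$$
h(s)=s(1-s)+\tfrac12(s-\epsilon)^2. \tag{5}
$$

It is concave, since $h''=-1$, and it satisfies $h(s)\ge s(1-s)$.

**Proposition 1:** Suppose that Assumption 1 holds with $M^2L=1$. For every $\alpha\in(0,1]$,

$$
\|r(y_k+\alpha d_k)\|\le u_k-h(\alpha u_k)+B.
$$

*Proof:* Put $s=\alpha u_k$. By (4) and the fundamental theorem of calculus,

$$
r(y_k+\alpha d_k)=(1-\alpha)r(y_k)+\alpha\epsilon_k+\int_0^\alpha\big(Dr(y_k+td_k)-Dr(y_k)\big)d_k\,dt .
$$

Since $\|d_k\|\le M(u_k+\epsilon)$, the integral has norm at most $\frac L2\alpha^2\|d_k\|^2\le\frac12(s+\epsilon)^2$. Hence

$$
\|r(y_k+\alpha d_k)\|\le u_k-s+\epsilon+\tfrac12(s+\epsilon)^2=u_k-h(s)+B, \tag{6}
$$

where the equality uses $\frac12(s+\epsilon)^2+\frac12(s-\epsilon)^2=s^2+\epsilon^2$. ∎

### B. Inexact Backtracking Rule

At iteration $k$, the method has an estimate $n_k$ of $\|r(y_k)\|$. For each trial stepsize $\alpha$, it also has an estimate $n_k(\alpha)$ of $\|r(y_k+\alpha d_k)\|$. Every estimate is within $\gamma/2$ of the true value, where $\gamma\ge0$.

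Fix $\sigma\in(0,1/2)$ and $\beta\in(0,1)$. The stepsize $\alpha_k$ is the first of $1,\beta,\beta^2,\dots$ that passes the test

$$
n_k(\alpha)-(1-\sigma\alpha)\,n_k\le B+\gamma. \tag{7}
$$

From now on, $\{y_k\}$ is any sequence generated by (4) with this rule.

**Lemma 1:** Suppose that Assumption 1 holds with $M^2L=1$, and let $\alpha\in(0,1]$.

(a) If $\alpha u_k\le1/2$, then $\alpha$ passes the test. In particular, backtracking terminates.

(b) If $\alpha$ passes the test, then $\|r(y_k+\alpha d_k)\|\le u_k-\sigma\alpha u_k+B+2\gamma$.

*Proof:* The left side of (7) is within $\gamma$ of

$$
\Delta=\|r(y_k+\alpha d_k)\|-(1-\sigma\alpha)u_k .
$$

So passing the test implies $\Delta\le B+2\gamma$, which is (b). If $s=\alpha u_k\le1/2$, then $h(s)\ge s/2\ge\sigma s$. Proposition 1 then gives $\Delta\le B$, and the test is passed. ∎

### C. Global Convergence

#### 1) Damped Newton Phase

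The condition on the errors is that of [1].

**Assumption 2:** $B+2\gamma\le\beta/(16M^2L)$.

When $M^2L=1$, the largest $\epsilon$ that this allows is the positive solution $\bar\epsilon$ of $\bar\epsilon+\bar\epsilon^2=\beta/16$. Let $c$ be the larger root of

$$
c(1-c)+\tfrac12(c-\bar\epsilon)^2=\beta/8, \tag{8}
$$

and set

$$
\sigma^*=\frac{\beta}{8c},\qquad \theta=\min\Big\{1,\frac{\sigma}{\sigma^*}\Big\}.
$$

The numbers $\bar\epsilon$, $c$ and $\sigma^*$ depend only on $\beta$. Since $0<\bar\epsilon<1/16$, the left side of (8) exceeds $105/512>\beta/8$ at $13/8$ and is negative at $2$. Hence $13/8<c<2$, and $\beta/16<\sigma^*<\beta/13$.

**Proposition 2:** Suppose that Assumptions 1 and 2 hold and that $\|r(y_k)\|>1/(2M^2L)$. Then

$$
\|r(y_{k+1})\|\le\|r(y_k)\|-\frac{\theta\beta}{8M^2L}+B+2\gamma. \tag{9}
$$

In particular, (1) holds whenever $\sigma\ge\sigma^*$.

*Proof:* Put $s=\alpha_ku_k$. Either $\alpha_k=1$ or the trial $\alpha_k/\beta$ was rejected. By $u_k>1/2$ in the first case and Lemma 1(a) in the second, $s>\beta/2$. Proposition 1 and Lemma 1(b) give

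$$
u_{k+1}\le u_k-\max\{h(s),\sigma s\}+B+2\gamma .
$$

We have $h(\beta/2)\ge\beta/4$. Also $h(c)\ge\beta/8$, by (8) and $\epsilon\le\bar\epsilon<c$. If $s\le c$, concavity therefore gives $h(s)\ge\beta/8$. If $s>c$, then $\sigma s>\sigma c$. In both cases the maximum is at least $\min\{\beta/8,\sigma c\}=\theta\beta/8$, which proves (9).

For $\sigma\ge\sigma^*$ we have $\theta=1$, and Assumption 2 turns (9) into (1). ∎

Suppose that $B+2\gamma\le\theta\beta/(16M^2L)$. By (9), each damped iteration lowers the residual norm by at least $\theta\beta/(16M^2L)$. Since the norm is nonnegative, the method reaches $\|r(y_k)\|\le1/(2M^2L)$ in at most

$$
\frac{16M^2L\,\|r(y_0)\|}{\theta\beta} \tag{10}
$$

iterations. For $\sigma\ge\sigma^*$, this error condition and this count are exactly those of [1].

#### 2) Local Convergence Phase

**Proposition 3:** Suppose that Assumption 1 holds and that $\|r(y_k)\|\le1/(2M^2L)$. Then $\alpha_k=1$. If also $B\le1/(4M^2L)$, then for all $j\ge0$ we have $\alpha_{k+j}=1$ and

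$$
\|r(y_{k+j})\|\le\Big(\frac1{M^2L}-4B\Big)2^{-2^j}+2B. \tag{11}
$$

In that case, $\limsup_j\|r(y_j)\|\le2B$.

*Proof:* Whenever $u_i\le1/2$, Lemma 1(a) gives $\alpha_i=1$, and Proposition 1 with $h(s)\ge s(1-s)$ gives $u_{i+1}\le u_i^2+B$.

Now let $4B\le1$, and put

$$
t_j=2^{-2^j},\qquad w_j=(1-4B)\,t_j+4B\cdot\tfrac12 .
$$

Each $w_j$ is a weighted average of $t_j$ and $1/2$, so $w_j\le1/2$. We have $u_k\le1/2=w_0$. If $u_{k+j}\le w_j$, then $\alpha_{k+j}=1$, and convexity of the square gives

$$
u_{k+j+1}\le w_j^2+B\le(1-4B)\,t_j^2+4B\cdot\tfrac14+B=w_{j+1}.
$$

By induction $u_{k+j}\le w_j$ for all $j$, which is (11). ∎

Proposition 3 contains the local assertion of [1]. With $M^2L=1$, the hypothesis of (2) implies $4B\le\delta<1$, and so

$$
w_j=t_j+4B\big(\tfrac12-t_j\big)\le t_j+\delta\big(\tfrac12-t_j\big)=\frac1{2^{2^j}}+\delta\,\frac{2^{2^j-1}-1}{2^{2^j}} .
$$

This is (2) without the term $B$. Assumption 2 also implies $B\le1/(4M^2L)$, so the two phases join without a further condition.

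## IV. SHARPNESS OF THE THRESHOLD

The convergence proof is complete. We now show that the restriction $\sigma\ge\sigma^*$ is necessary for (1).

**Proposition 4:** For every $\beta\in(0,1)$ and $\sigma\in(0,\sigma^*)$, there are an instance of (3) and a run of the method such that Assumptions 1 and 2 hold, $\|r(y_0)\|>1/(2M^2L)$, and (1) fails at $k=0$.

*Proof:* Write $x=(p,q)\in\mathbb R^2$, and minimize $f(x)=\varphi(p)$ subject to $q=0$. Then

$$
r(p,q,\nu)=(\varphi'(p),\,\nu,\,q),\qquad
Dr=\begin{pmatrix}\varphi''(p)&0&0\\0&0&1\\0&1&0\end{pmatrix},
$$

where primes on $\varphi$ denote derivatives. If $\varphi''\ge1$ and $\varphi''$ is $1$-Lipschitz, the problem has an optimal solution and Assumption 1 holds with $M=L=1$. Take $\epsilon=\bar\epsilon$ and $\gamma=0$. Then $B=\beta/16$, so Assumption 2 holds.

With this $\epsilon$ we have $h(c)=\beta/8>\sigma c$, and $h<\beta/8$ to the right of $c$. By continuity, there is $a>c$ with

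$$
\sigma a<h(a)<\beta/8 .
$$

Choose $\varphi(p)=\frac12p^2+\frac16|p|^3-ap$, so that $\varphi''(p)=1+|p|$. Start at $y_0=0$, where $u_0=a>1/2$, and let $\epsilon_0=(\epsilon,0,0)$. Then $d_0=(a+\epsilon,0,0)$, and the identity in (6) gives

$$
\|r(y_0+d_0)\|=\epsilon+\tfrac12(a+\epsilon)^2=a-h(a)+B .
$$

Since $h(a)>\sigma a$, the full step passes the test (7). The resulting decrease is $h(a)-B<\beta/16$. ∎

For still smaller $\sigma$, Assumptions 1 and 2 do not even ensure that the damped phase ends. In the same construction, take instead $\varphi'(0)=0$ and $\varphi''(p)=\max\{1,3-|p|\}$. Keep $\epsilon=\bar\epsilon$ and $\gamma=0$, but let every $\epsilon_k$ be zero. Since $\varphi'(\pm2)=\pm4$ and $\varphi''(\pm2)=1$, the full Newton step exchanges the points $(2,0,0)$ and $(-2,0,0)$. Both have residual norm $4$, so the test accepts this step when $4\sigma\le B$. For $\sigma\le\beta/64$, the method started at either point therefore cycles forever.

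## V. CONCLUSIONS

Under Assumption 1 and the stated error bounds, both phases of the inexact Newton method follow from one Taylor estimate and one lemma on the stepsize test. Concavity of $h$ gives the damped phase, and convexity of the square gives the local phase. The damped-phase bound of [1] is valid precisely for $\sigma\ge\sigma^*$. For every $\sigma\in(0,1/2)$, errors with $B+2\gamma\le\theta\beta/(16M^2L)$ give the iteration count (10), after which the residual norm exceeds $2B$ by at most a doubly exponentially small term.
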